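# Sharp thresholds for the number of geometric terms for random walks in the quarter-plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study homogeneous nearest-neighbour random walks in the quarter-plane in which both coordinates can change in the interior. Let $\varepsilon>0$ be the probability that an interior jump goes North, Northeast or East. We prove that, for $\ell\ge1$, some walk with this value of $\varepsilon$ has an invariant measure that is a finite sum of at least $2\ell+1$ geometric terms, with ratios in $(0,1)$, if and only if $2\varepsilon<\sin^2(\pi/(\ell+1))$. No assumption on the drift is needed. For $\varepsilon<1/2$, we also show that the largest set generated by the Detection Algorithm of Chen, Boucherie and Goseling has, in the worst case, exactly $2\lceil\pi/\arcsin\sqrt{2\varepsilon}\,\rceil-2$ elements.

## 1 Introduction

A two-node queueing system is easy to evaluate when its invariant measure is a sum of geometric terms $\rho^i\sigma^j$. The number of terms depends on the transitions to the North, Northeast and East. When these are absent, the compensation approach [2] produces infinite sums. When they are present, Chen, Boucherie and Goseling [3,4] show that the terms of a finite sum form a pairwise-coupled set on an algebraic curve. Their Detection Algorithm follows such sets until they leave the unit square, and their approximation scheme uses the same sets to build perturbed random walks.

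The size of these sets therefore governs both the running time of the algorithm and the number of terms available to the scheme. In [4, Theorem 2] it is bounded by a quantity $M(R)$ defined through a discriminant of the curve. This quantity can be arbitrarily large when the probability $\varepsilon$ of a jump to the North, Northeast or East is fixed. On the other side, the largest exact solution presented in [4] has five terms, and the finite compensation procedure of Adan and Dimitriou [1] yields three.

Our first contribution is an upper bound that depends on $\varepsilon$ only. A pairwise-coupled set with $2\ell+1$ elements fits in the unit square only if
$$2\varepsilon<\sin^2\frac{\pi}{\ell+1}.$$
Three terms require $\varepsilon<1/2$, five require $\varepsilon<3/8$, and seven require $\varepsilon<1/4$.

Our second contribution is a matching construction. Whenever $\varepsilon>0$ satisfies this inequality, there is a walk whose invariant measure has exactly $2\ell+1$ terms. The two results give the best possible bound in terms of $\varepsilon$ on the sets in [4, Theorem 2]. It grows like $\pi\sqrt{2/\varepsilon}$ as $\varepsilon\downarrow0$.

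The angle $\pi/(\ell+1)$ has a known counterpart. Dieker and Moriarty [5] characterize the reflected Brownian motions in a wedge whose stationary density is a sum of $2\ell+1$ exponentials. Together with stability, their condition forces the wedge angle to be below $\pi/(\ell+1)$. For walks with zero drift, the same wedge angle determines the order of the associated group [7]. Our construction perturbs this Brownian situation.

The upper bound is the harder part. For non-zero drift the wedge angle does not control the number of terms, as the infinite sums in [2] show. We use the classical fact that two coupling steps act as a translation on the curve [6], and combine it with two new inequalities.

Section 2 describes the model. Section 3 states the upper bound, which is proved in Appendix A. Section 4 contains the construction and its consequences. Section 5 gives examples, and Section 6 discusses the scope of the results.

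## 2 Model and problem statement

We use the model of [4]. A random walk $R$ on $\mathbb N_0^2$ has the following transitions, where $s,t\in\{-1,0,1\}$.

- From $(i,j)$ with $i,j>0$, it moves to $(i+s,j+t)$ with probability $p_{s,t}$.
- From $(i,0)$ with $i>0$, it moves to $(i+s,0)$ with probability $h_s$ and to $(i+s,1)$ with probability $p_{s,1}$.
- From $(0,j)$ with $j>0$, it moves to $(0,j+t)$ with probability $v_t$ and to $(1,j+t)$ with probability $p_{1,t}$.
- From the origin, it moves to $(1,0)$, $(0,1)$, $(1,1)$ with probabilities $h_1$, $v_1$, $p_{1,1}$, and otherwise stays.

Throughout, random walks are irreducible, aperiodic and positive recurrent. We also assume that both coordinates can change in the interior: some $p_{s,t}$ with $s\neq0$ is positive, and so is some $p_{s,t}$ with $t\ne0$. The drifts are $M_x=\sum s\,p_{s,t}$ and $M_y=\sum t\,p_{s,t}$. We define
$$\varepsilon(R)=\frac{p_{1,0}+p_{1,1}+p_{0,1}}{1-p_{0,0}}$$
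and assume, as in [4], that $\varepsilon(R)>0$.

The term $\rho^i\sigma^j$ satisfies the interior balance equations if $(\rho,\sigma)$ is a zero of
$$Q(\rho,\sigma)=\rho\sigma\Big(\sum_{s,t}p_{s,t}\rho^{-s}\sigma^{-t}-1\Big).$$
We write $Q$ for the set of zeros in $(0,\infty)^2$, and $Q_U=Q\cap(0,1)^2$. Multiplying all $p_{s,t}$ with $(s,t)\ne(0,0)$ by a positive constant, and adjusting $p_{0,0}$, changes neither this set nor $\varepsilon(R)$.

**Definition 1.** Let $\Gamma\subset(0,1)^2$ be finite. A measure $m$ is *induced* by $\Gamma$, and is a *sum of $|\Gamma|$ geometric terms*, if
$$m(i,j)=\sum_{(\rho,\sigma)\in\Gamma}\alpha(\rho,\sigma)\rho^i\sigma^j$$
with all $\alpha(\rho,\sigma)\neq0$. The set $\Gamma$ is *pairwise-coupled* if joining the points that share a coordinate gives a connected graph.

The set $\Gamma$ is determined by $m$. If $m$ is the invariant measure of $R$, then $\Gamma$ is a pairwise-coupled subset of $Q_U$ [3, Theorems 1, 3 and 4].

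The Detection Algorithm [4] starts from each point of $Q_U$ that satisfies the horizontal (respectively vertical) balance equations on its own. It moves to the other point of $Q$ with the same $\sigma$ (respectively $\rho$). It continues, alternating the shared coordinate, until it leaves the unit square.

Our problem is to determine how large these sets can be when $\varepsilon(R)$ is given.

## 3 The size of pairwise-coupled sets

### 3.1 Preliminaries

If one variable is fixed at a positive value, $Q$ is a non-zero polynomial of degree at most two in the other. Hence each horizontal or vertical line contains at most two points of $Q$. The graph in Definition 1 is therefore a path or a cycle when $\Gamma\subset Q_U$ is pairwise-coupled, and $\Gamma$ can be listed as a chain in the following sense.

**Definition 2.** A *chain* is a sequence of distinct points of $Q_U$ in which consecutive points share a coordinate, alternately $\rho$ and $\sigma$, starting with either.

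**Lemma 1.** *If the interior distribution $p$ has a chain with $n\ge2$ elements, then so does every distribution sufficiently close to $p$.*

*Proof.* Two consecutive points correspond to distinct roots of a quadratic polynomial, so both roots are simple. Keep the coordinate shared by the first two points fixed. The implicit function theorem continues these two points, then the third point from the coordinate it shares with the second, and so on. By continuity the points remain distinct and in $(0,1)^2$. ∎

### 3.2 The upper bound

**Theorem 1.** *Let $R$ be a random walk as in Section 2, and let $\ell\ge1$. If $Q_U$ contains a pairwise-coupled set with at least $2\ell+1$ elements, then*
$$2\varepsilon(R)<\sin^2\frac{\pi}{\ell+1}.\tag{1}$$
*In particular, (1) holds if the invariant measure of $R$ is a finite sum of at least $2\ell+1$ geometric terms.*

The proof is in Appendix A. It uses only the interior transition probabilities.

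## 4 Random walks that attain the bound

**Theorem 2.** *Let $\ell\ge1$ and $0<2\varepsilon<\sin^2(\pi/(\ell+1))$. There is a random walk $R$ with $\varepsilon(R)=\varepsilon$, $M_x<0$ and $M_y<0$ such that*

1. *the invariant measure of $R$ is a sum of exactly $2\ell+1$ geometric terms;*
2. *the Detection Algorithm, applied to $R$, generates a chain with at least $2\ell+2$ elements.*

We first choose the interior transitions and then the boundary transitions.

### 4.1 The interior transitions

For small $\eta>0$, let
$$p_{1,0}=\varepsilon,\quad p_{1,-1}=\tfrac12-\varepsilon,\quad p_{-1,0}=\varepsilon+\eta,\quad p_{-1,1}=\tfrac12-\varepsilon-\eta,\tag{2}$$
and let the other $p_{s,t}$ be zero. Then $M_x=0$ and $M_y=-\eta$.

**Lemma 2.** *Let $\ell$ and $\varepsilon$ be as in Theorem 2. For all sufficiently small $\eta>0$, the distribution (2) has a chain $P_0,\dots,P_{2\ell+1}$ in which $P_0$ and $P_1$ share $\rho$.*

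*Proof.* Put $\beta=\arcsin\sqrt{2\varepsilon}$ and $c=\cos\beta$. Then $(\ell+1)\beta<\pi$ and $c^2=1-2\varepsilon$. The point $(e^{-\eta x},e^{-\eta y})$ is on $Q$ if and only if
$$F_\eta(x,y):=\frac{2}{\eta^2}\Big(\sum_{s,t}p_{s,t}e^{\eta(sx+ty)}-1\Big)=0.$$
By Taylor expansion, $F_\eta$ extends analytically to $\eta=0$, with
$$F_0(x,y)=x^2-2c^2xy+c^2y^2-2y.$$

Take $0<\psi<\pi-(\ell+1)\beta$, and let $f_j=\sin(\psi+j\beta)$ for $0\le j\le\ell+1$. These numbers are positive and satisfy
$$f_j^2-2cf_jf_{j+1}+f_{j+1}^2=\sin^2\beta.$$
With $\kappa=2/(c^2\sin^2\beta)$, define
$$x_j=\kappa c f_jf_{j+1}\quad(0\le j\le\ell),\qquad y_j=\kappa f_j^2\quad(0\le j\le\ell+1).$$
For $k\in\{j,j+1\}$ we obtain $F_0(x_j,y_k)=\kappa f_k^2(\kappa c^2\sin^2\beta-2)=0$. Moreover,
$$\begin{aligned}
y_j-y_k&=\kappa\sin((j-k)\beta)\sin(2\psi+(j+k)\beta),\\
x_j-x_k&=\kappa c\sin((j-k)\beta)\sin(2\psi+(j+k+1)\beta).
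\end{aligned}$$
After excluding finitely many $\psi$, the $x_j$ are distinct and so are the $y_j$. Thus
$$(x_0,y_0),\ (x_0,y_1),\ (x_1,y_1),\ \dots,\ (x_\ell,y_{\ell+1})$$
are $2\ell+2$ distinct zeros of $F_0$ with positive coordinates. Consecutive points correspond to distinct roots of a quadratic. As in Lemma 1, the implicit function theorem continues this configuration to small $\eta>0$. ∎

### 4.2 The boundary transitions

The next lemma follows the construction in [4, Sections 3.5 and 4.2]. In addition, we need to ensure that no coefficient vanishes and that the walk is positive recurrent.

**Lemma 3.** *Let $p_{1,0}>0$ and $p_{-1,0}>0$. Let $P_k=(\rho_k,\sigma_k)$, $1\le k\le n$, be a chain with $n\geq3$ odd and $\sigma_1=\sigma_2$. There is a random walk, with interior jump probabilities proportional to those of $p$, whose invariant measure is induced by $\{P_1,\dots,P_n\}$. The term $P_n$ satisfies its vertical balance equations.*

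*Proof.* For now, treat $h_{\pm1}$ and $v_{\pm1}$ as unnormalized rates, and define
$$\begin{aligned}
H_k&=(1-\rho_k^{-1})h_1+(1-\rho_k)h_{-1}+\sum_sp_{s,1}-\sigma_k\sum_s\rho_k^{-s}p_{s,-1},\\
V_k&=(1-\sigma_k^{-1})v_1+(1-\sigma_k)v_{-1}+\sum_tp_{1,t}-\rho_k\sum_t\sigma_k^{-t}p_{-1,t}.
\end{aligned}$$
For $m(i,j)=\sum_k\alpha_k\rho_k^i\sigma_k^j$, balance on the axes means that
$$\sum_k\alpha_kH_k\rho_k^i=0\quad(i\ge1),\qquad\sum_k\alpha_kV_k\sigma_k^j=0\quad(j\ge1).\tag{3}$$

A horizontal or vertical line contains at most two points of $Q$. Hence $\rho_k\ne\rho_1$ for $k>1$, and $\sigma_k\ne\sigma_n$ for $k<n$. Solve $H_1=0$ for $h_{-1}$. As $h_1\to\infty$, this gives
$$h_{-1}=h_1/\rho_1+O(1),\qquad H_k=h_1(1-\rho_k)(\rho_1^{-1}-\rho_k^{-1})+O(1).$$
For large $h_1$, both rates are therefore positive and $H_k\ne0$ for all $k>1$. In the same way, choose $v_{\pm1}>0$ such that $V_n=0$ and $V_k\ne0$ for all $k<n$.

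Set $\alpha_1=1$ and
$$\alpha_{k+1}=\begin{cases}-\alpha_kV_k/V_{k+1},&k\text{ odd},\\-\alpha_kH_k/H_{k+1},&k\text{ even}.\end{cases}$$
All coefficients are non-zero, and the non-zero terms in (3) cancel in pairs.

Now divide all interior and boundary jump rates by one large constant, and add positive holding probabilities. This preserves the balance equations. The resulting transition matrix $\mathbf P$ is aperiodic. It is irreducible because $p_{\pm1,0}$, $h_{\pm1}$ and $v_{\pm1}$ are positive.

The function $m$ is non-zero and summable, and $m\mathbf P=m$ away from the origin. Summing over all states gives the equation at the origin too. Then $|m|\le|m|\mathbf P$, and both sides have the same mass, so $|m|$ is a finite invariant measure. Hence the walk is positive recurrent. The non-negative invariant measures $|m|\pm m$ are multiples of its stationary distribution, and so is $m$. ∎

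*Proof of Theorem 2.* Take $p$ from Lemma 2 and move a small amount of mass from $p_{1,-1}$ to $p_{-1,0}$. Both drifts are now negative, $\varepsilon$ is unchanged, and the chain persists by the proof of Lemma 1. Apply Lemma 3 to $P_1,\dots,P_{2\ell+1}$. The Detection Algorithm uses $P_{2\ell+1}$ as a starting point and then generates $P_{2\ell},\dots,P_0$. ∎

### 4.3 Worst-case running time of the Detection Algorithm

For $0<\varepsilon<1/2$, define
$$L(\varepsilon)=2\left\lceil\frac{\pi}{\arcsin\sqrt{2\varepsilon}}\right\rceil-2 .$$

**Corollary 1.** *Consider the random walks of Section 2 with $\varepsilon(R)=\varepsilon$. If $0<\varepsilon<1/2$, then the following hold.*

1. *Every pairwise-coupled subset of $Q_U$ has at most $L(\varepsilon)$ elements. For some walk, the Detection Algorithm generates a set of exactly this size.*
2. *An invariant measure that is a finite sum of geometric terms has at most $L(\varepsilon)$ terms. Every odd number of terms from $3$ to $L(\varepsilon)-1$ occurs.*

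*If $\varepsilon\ge1/2$, every pairwise-coupled subset of $Q_U$ has at most two elements.*

*Proof.* For $\varepsilon<1/2$, inequality (1) is equivalent to $\ell+1<\pi/\arcsin\sqrt{2\varepsilon}$, that is, to $2\ell+2\le L(\varepsilon)$. For $\varepsilon\ge1/2$ it fails for $\ell=1$. Apply Theorems 1 and 2. ∎

By part 2, any algorithm that lists the geometric terms must list at least $L(\varepsilon)-1\sim\pi\sqrt{2/\varepsilon}$ of them in the worst case.

For comparison, the bound in [4] is $M(R)=6/\min(D_1,D_2)+4$. For the distribution (2), $D_1$ and $D_2$ are values of the discriminant $\Delta$ in (10) below at points of $Q$, divided by $p_{1,-1}$. As $\eta\downarrow0$, the curve shrinks to $(1,1)$ and $\Delta(1)=\eta^2\to0$. Hence $M(R)$ is unbounded for fixed $\varepsilon$.

The corollary also limits the approximation scheme. The perturbed walks in [4, Section 4.2] have an odd number of terms and the same $\varepsilon$ as the original walk. They have at most $L(\varepsilon)-1$ terms if $\varepsilon<1/2$. If $\varepsilon\geq1/2$, they are all of product form, as in the earlier scheme of [8].

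## 5 Numerical illustrations

The first values in Corollary 1 are as follows.

| Range of $\varepsilon$ | $L(\varepsilon)$ | Largest odd number of terms |
|---|---|---|
| $[3/8,\ 1/2)$ | 4 | 3 |
| $[1/4,\ 3/8)$ | 6 | 5 |
| $[(5-\sqrt5)/16,\ 1/4)$ | 8 | 7 |
| $[1/8,\ (5-\sqrt5)/16)$ | 10 | 9 |

**Example 1.** The two walks approximated in [4, Examples 4 and 5] have $\varepsilon=1/5$ and $\varepsilon=1/6$. The perturbations considered there can therefore have at most seven and nine terms, respectively.

**Example 2.** Let $p_{1,0}=0.2$, $p_{1,-1}=0.3$ and $p_{-1,0}=p_{-1,1}=0.25$, so that $\varepsilon=1/5$. Two points of $Q$ with the same $\sigma$ satisfy $\rho+\rho'=4\sigma/(1+\sigma)$. Two points with the same $\rho$ satisfy $\sigma\sigma'=5\rho^2/6$. Starting from $\rho=0.995$ gives the following chain, rounded to four decimals.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
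| $\rho_k$ | .9950 | .9950 | .8135 | .8135 | .7888 | .7888 | .9588 | .9588 |
| $\sigma_k$ | .9998 | .8252 | .8252 | .6683 | .6683 | .7759 | .7759 | .9874 |

It has $L(1/5)=8$ elements. Lemma 3 turns the last seven into an invariant measure.

## 6 Conclusion and discussion

For each $\ell\geq1$, we have found the exact range of $\varepsilon>0$ in which an invariant measure with at least $2\ell+1$ geometric terms exists. For $\varepsilon<1/2$, we have also found the exact worst-case size of the sets generated by the Detection Algorithm. The largest number of terms is then $L(\varepsilon)-1$ or $L(\varepsilon)$; we have not addressed whether an even number of terms can occur.

These are worst-case statements for given $\varepsilon$. The walks constructed here have small drift and positive holding probabilities, and an individual walk may admit only much shorter chains. Since the proof of Theorem 1 does not involve the boundary, its bound on pairwise-coupled sets also applies under other boundary conditions, such as those in [1].

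## References

[1] I.J.B.F. Adan and I. Dimitriou. A finite compensation procedure for a class of two-dimensional random walks. arXiv:2206.05031.

[2] I.J.B.F. Adan, J. Wessels and W.H.M. Zijm. A compensation approach for two-dimensional Markov processes. *Adv. Appl. Probab.* 25 (1993), 783–817.

[3] Y. Chen, R.J. Boucherie and J. Goseling. The invariant measure of random walks in the quarter-plane: representation in geometric terms. *Probab. Engrg. Inform. Sci.* 29 (2015). arXiv:1207.5335.

[4] Y. Chen, R.J. Boucherie and J. Goseling. Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms. arXiv:1502.07218.

[5] A.B. Dieker and J. Moriarty. Reflected Brownian motion in a wedge: sum-of-exponential stationary densities. *Electron. Commun. Probab.* 14 (2009), 1–16.

[6] G. Fayolle, R. Iasnogorodski and V. Malyshev. *Random Walks in the Quarter-Plane.* Springer, 1999.

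[7] G. Fayolle and K. Raschel. Random walks in the quarter plane with zero drift: an explicit criterion for the finiteness of the associated group. arXiv:1103.0192.

[8] J. Goseling, R.J. Boucherie and J.C.W. van Ommeren. A linear programming approach to error bounds for random walks in the quarter-plane. *Kybernetika* 52 (2016), 757–784.

## Appendix A. Proof of Theorem 1

We first reduce to the case $M_x\ge0$. We then consider the point of $Q$ with the smallest $\rho$, and a number $\lambda$ that measures the coupling step at this point. Lemma 5 shows that $\lambda^2\le1-2\varepsilon$. Lemma 6 shows that a long chain forces $\lambda>\cos(\pi/(\ell+1))$.

### A.1 Reduction to non-negative horizontal drift

Only the distribution $p$ is used, so we write $\varepsilon=\varepsilon(p)$. By rescaling, assume $p_{0,0}=0$. By hypothesis there is a chain with exactly $2\ell+1$ elements. Two of them share $\sigma$, so $\sum_tp_{-1,t}>0$, and hence $\varepsilon<1$.

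Mix $p$ with a small amount of the distribution that gives mass $\varepsilon/3$ to each of North, Northeast and East, and mass $(1-\varepsilon)/5$ to each other direction. This preserves $\varepsilon$ and, by Lemma 1, the existence of the chain. From now on, $p_{0,0}=0$ and the other eight probabilities are positive.

Put $\rho=e^{-x}$, $\sigma=e^{-y}$ and
$$\Phi(x,y)=\sum_{s,t}p_{s,t}e^{sx+ty}=A_1(x)e^y+A_0(x)+A_{-1}(x)e^{-y}.$$
The function $\Phi$ is strictly convex and tends to infinity in all directions. The level set $\mathcal C=\{\Phi=1\}$ has more than one point, so it is a closed, strictly convex curve on which $\nabla\Phi\neq0$. It passes through the origin, where $\nabla\Phi=(M_x,M_y)$. The set $Q_U$ corresponds to the part of $\mathcal C$ with $x,y>0$.

Parametrize $\mathcal C$ by the solution $\gamma(z)=(x(z),y(z))$ of
$$x'=-\Phi_y,\qquad y'=\Phi_x,$$
starting at the point with the largest $x$. Let $2T$ be its period. On $\mathcal C$,
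$$\Phi_y^2=(1-A_0(x))^2-4A_1(x)A_{-1}(x),\tag{4}$$
so $|x'|$ depends on $x$ only. Therefore $x(z)$ is even and strictly decreasing on $[0,T]$. Let $b\in(0,T)$ be the time at which $y$ is largest. By the same argument, $y(z)$ is symmetric about $b$ and strictly decreasing on $[b,b+T]$. The two coupling steps are thus $z\mapsto-z$ and $z\mapsto2b-z$ modulo $2T$. This is the real form of the uniformization in [6].

**Lemma 4.** *It suffices to prove (1) for distributions such that*
$$(0,0)=\gamma(-z_0)\quad\text{with}\quad\ell b<z_0\le T-b.\tag{5}$$
*Under (5), we have $M_x\ge0$, and $x(z),y(z)>0$ for $|z|<z_0$.*

*Proof.* The chain has an odd number of elements. Reversing it if necessary, we may assume that its first two points share $y$. Its $\ell+1$ odd-numbered points then follow each other by $z\mapsto z-2b$ modulo $2T$.

Suppose that the chain lies in $\gamma(I)$ for an open interval $I$ of length $|I|\le2T-2b$. The parameters in $I$ of successive odd-numbered points differ by less than $2T-2b$ in absolute value, so they differ by exactly $-2b$. Consequently $2\ell b<|I|$.

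If $M_x\ge0$ and $M_y\ge0$, strict convexity gives $\Phi>1$ for $x,y>0$, and no chain exists. Up to interchanging the coordinates, two cases remain.

*Case $M_x\ge0>M_y$.* The signs of $x'$ and $y'$ show that the origin is $\gamma(-z_0)$ with $0<z_0\le T-b$. Taking $I=(-z_0,z_0)$ gives (5).

*Case $M_x<0$ and $M_y<0$.* For $(x,y)\in\mathcal C$, the numbers $\tilde p_{s,t}=p_{s,t}e^{sx+ty}$ form a probability distribution. Its curve is $\mathcal C$ translated by $-(x,y)$, with the same $T$ and $b$. Moreover,
$$\varepsilon(\tilde p)=p_{1,0}e^x+p_{1,1}e^{x+y}+p_{0,1}e^y,$$
and the right side is a convex function on $\mathbb R^2$ that increases in both variables.

Consider the chord joining the point of $\mathcal C$ with the smallest $x$ to the point with the smallest $y$. The origin lies on the lower left arc between these points. So the chord contains a point $(0,y)$ with $\Phi(0,y)\le1$, and $y\ge0$ because $M_y<0$. Hence $\varepsilon(\tilde p)\ge\varepsilon(p)$ at one of the ends of the chord. Interchanging the coordinates if necessary, this end is the point with the smallest $y$, which is $\gamma(T+b)$.

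The origin is $\gamma(w)$ with $T<w<T+b$. Within $(w-2T,w)$, we have $x>0$ exactly on $(w-2T,2T-w)$, and $y>0$ exactly on $(2b-w,w)$. Taking $I=(2b-w,2T-w)$ gives $\ell b<T-b$. Thus the distribution $\tilde p$ belonging to $\gamma(T+b)$ satisfies (5) with $z_0=T-b$. Inequality (1) for $\tilde p$ implies (1) for $p$.

Finally, assume (5). Then $M_x=y'(-z_0)\ge0$. If $|z|<z_0$, then $x(z)>0$. Also $|z-b|<z_0+b\le T$, which gives $y(z)>y(-z_0)=0$. ∎

### A.2 An inequality for one coupling step

**Lemma 5.** *Let $M_x\ge0$ and $0<\sigma<1$. Suppose that the two roots of $Q(\cdot,\sigma)$, counted with multiplicity, satisfy $0<\rho\le\rho'<1$. Put*
$$\lambda=\frac{(1-\rho)+(1-\rho')}{2(1-\rho)}\in(\tfrac12,1].$$
*Then $\varepsilon<1/2$. If in addition $\sigma$ is a double root of $Q(\rho,\cdot)$, then $1-2\varepsilon\ge\lambda^2$.*

*Proof.* Write $X=1-\rho$, $Y=1-\sigma$ and $\mu=M_x/Y\ge0$. By Vieta's formula,
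$$\rho\rho'=\frac{\sum_tp_{1,t}\sigma^{-t}}{\sum_tp_{-1,t}\sigma^{-t}}\ge\sigma^2\,\frac{\sum_tp_{1,t}}{\sum_tp_{-1,t}}\ge\sigma^2 .$$
Hence $\sigma\le(\rho+\rho')/2$, that is, $Y\ge\lambda X$.

Let $q_{s,t}=p_{s,t}\rho^{-s}\sigma^{-t}$. These numbers sum to one. Put $E=\sum_tq_{1,t}$, $W=\sum_tq_{-1,t}$ and $D=E-W$. Vieta's formula now reads $\rho'/\rho=E/W$. Thus $D\ge0$ and $\rho D=2W(1-\lambda)X$, from which
$$E+W-2\rho E=(2W\lambda+D)X,\qquad 2W-\rho(E+W)=2W\lambda X.$$

In the two identities
$$1\pm M_x=2\sum_tp_{\pm1,t}+p_{0,1}+p_{0,-1},$$
substitute $p_{s,t}=q_{s,t}\rho^s\sigma^t$ and $1=E+W+q_{0,1}+q_{0,-1}$. After division by $Y$, and multiplication of the second identity by $\rho$, they become
$$2\rho\Big(\frac{q_{1,-1}}\sigma-q_{1,1}\Big)+\frac{q_{0,-1}}\sigma-q_{0,1}=\mu+\frac XY(2W\lambda+D),\tag{6}$$
$$2\Big(q_{-1,1}-\frac{q_{-1,-1}}\sigma\Big)-\rho\Big(\frac{q_{0,-1}}\sigma-q_{0,1}\Big)=\rho\mu+\frac XY\,2W\lambda.\tag{7}$$
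Since $1-2\varepsilon=2p_{1,-1}+p_{0,-1}-p_{0,1}-M_x$, equation (6) gives
$$1-2\varepsilon=\frac XY(2W\lambda+D)+\sigma\mu+Yq_{0,1}+2\rho q_{1,1}.\tag{8}$$
The right side is positive, which proves the first claim.

If $\sigma$ is a double root, then $\sum_sq_{s,1}=\sum_sq_{s,-1}$. Subtract $\rho$ times (7) from $\sigma$ times (6), and use this relation to eliminate $q_{1,-1}-q_{-1,1}$. The result is
$$\begin{aligned}
0={}&(Y-X^2)q_{0,1}+\Big(Y+\frac{(\sigma-\rho)^2}\sigma\Big)q_{0,-1}+2\rho Y\Big(q_{1,1}+\frac{q_{-1,-1}}\sigma\Big)\\
&-(\sigma-\rho^2)\mu-\frac XY\big[2W(X-\lambda Y)+D(X-Y)\big].
\end{aligned}\tag{9}$$
Add $\lambda/X$ times (9) to (8), and subtract $\lambda^2=\lambda^2(2W+D+q_{0,1}+q_{0,-1})$. The terms in $W$ cancel, and we obtain
$$\begin{aligned}
1-2\varepsilon-\lambda^2={}&(1-\lambda)\Big(\lambda+\frac XY\Big)D+(Y-\lambda X)\Big(1+\frac\lambda X\Big)q_{0,1}\\
&+\frac\lambda X\Big(Y-\lambda X+\frac{(\sigma-\rho)^2}\sigma\Big)q_{0,-1}\\
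&+2\rho q_{1,1}+\frac{2\lambda\rho Y}X\Big(q_{1,1}+\frac{q_{-1,-1}}\sigma\Big)\\
&+\Big(\sigma-\frac{\lambda(\sigma-\rho^2)}X\Big)\mu .
\end{aligned}$$
The first three lines on the right are non-negative, because $0<\lambda\le\min(1,Y/X)$. The coefficient of $\mu$ is affine in $\lambda$. It equals $\sigma$ at $\lambda=0$ and $(\sigma-\rho)^2/X^2$ at $\lambda=Y/X$, so it is non-negative too. ∎

### A.3 Comparison with a rotation

Write $\rho(z)=e^{-x(z)}$. This function increases on $[0,T]$ from $\rho_-=\rho(0)$ to $\rho_+=\rho(T)$.

**Lemma 6.** *Assume (5) with $\ell\ge2$. Then*
$$\lambda:=\frac{(1-\rho(0))+(1-\rho(2b))}{2(1-\rho(0))}>\cos\frac\pi{\ell+1}.$$

*Proof.* Since $2b<z_0$ and $\rho(z_0)=1$, we have $\lambda>1/2$. This settles $\ell=2$. Let $\ell\ge3$.

*Step 1: the shape of the discriminant.* By (4), $(d\rho/dz)^2=\Delta(\rho)$, where
$$\begin{gathered}
\Delta=B^2-4\Pi,\qquad B(\rho)=\rho-p_{1,0}-p_{-1,0}\rho^2,\\
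\Pi(\rho)=\Big(\sum_sp_{s,1}\rho^{1-s}\Big)\Big(\sum_sp_{s,-1}\rho^{1-s}\Big).
\end{gathered}\tag{10}$$
We can write $\Delta(\rho)=(\rho-\rho_-)(\rho_+-\rho)G(\rho)$, where $G$ has degree at most two and is positive on $(\rho_-,\rho_+)$. Let $\bar\rho=(\rho_-+\rho_+)/2$ and $d=(\rho_+-\rho_-)/2$.

On $\mathcal C$ we have $B=\rho(1-A_0)>0$, so $B(\rho_\pm)=2\sqrt{\Pi(\rho_\pm)}$. The coefficients of $\Pi$ are non-negative, and therefore $B(\rho_+)\ge B(\rho_-)$. As $B$ is a concave quadratic, $B'\ge0$ on $(0,\bar\rho]$. It follows that
$$\Delta'''=6B'B''-4\Pi'''\le0\quad\text{on }(0,\bar\rho].$$
Expanding $\Delta$ about $\bar\rho$ shows that $G'(\rho)=-\frac16\Delta'''\big((\rho+\bar\rho)/2\big)$. Hence $G'\geq0$ on $[\rho_-,\bar\rho]$. Also, $G(\bar\rho+a)-G(\bar\rho-a)=2aG'(\bar\rho)\ge0$ for $a\ge0$.

*Step 2: an angular variable.* Substitute $\rho=\bar\rho-d\cos\theta$ with $0\le\theta\le\pi$. The corresponding time is
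$$Z(\theta)=\int_0^\theta g(\omega)\,d\omega,\qquad g(\omega)=G(\bar\rho-d\cos\omega)^{-1/2},$$
and $Z(\pi)=T$. By Step 1, $g$ is non-increasing on $(0,\pi/2]$, and $g(\pi-\omega)\le g(\omega)$ for $\omega$ in that interval.

In particular, $Z(\theta)/\theta$ is non-increasing on $(0,\pi/2]$. For $\theta>\pi/2$, the average of $g$ over $[\pi/2,\theta]$ is at most its average over $[\pi-\theta,\pi/2]$, which is at most its average over $[0,\pi/2]$. Consequently,
$$\frac{Z(\theta)}\theta\le\frac{Z(\omega)}\omega\qquad\text{for }0<\omega\le\frac\pi2,\quad\omega\le\theta\le\pi.\tag{11}$$

*Step 3: the comparison.* Define $\varphi$ and $\theta_0$ by $Z(2\varphi)=2b$ and $Z(\theta_0)=z_0$. By (5) we have $4b\le(\ell+1)b<T$, and by (11) we have $T\le2Z(\pi/2)$. Hence $2\varphi<\pi/2$. Applying (11) with $\omega=2\varphi$, first to $\theta=\theta_0$ and then to $\theta=\pi$, gives
$$\theta_0\ge\frac{z_0}b\,\varphi>\ell\varphi,\qquad\varphi\le\frac{\pi b}T<\frac\pi{\ell+1}.$$
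Since $\theta_0\le\pi$,
$$1-\lambda=\frac{\rho(2b)-\rho_-}{2(\rho(z_0)-\rho_-)}=\frac{\sin^2\varphi}{2\sin^2(\theta_0/2)}<\frac{\sin^2\varphi}{2\sin^2(\ell\varphi/2)}.$$
The last expression increases in $\varphi$ on $(0,\pi/(\ell+1)]$. Indeed, its logarithmic derivative is $2\cot\varphi-\ell\cot(\ell\varphi/2)$, which is positive because $a\cot a$ decreases on $(0,\pi)$ and $\ell>2$. At $\varphi=\pi/(\ell+1)$ we have $\sin(\ell\varphi/2)=\cos(\varphi/2)$, so its value there is $1-\cos(\pi/(\ell+1))$. ∎

### A.4 Completion of the proof

*Proof of Theorem 1.* By Lemma 4 we may assume (5), so that $M_x\ge0$.

If $\ell=1$, then $b<z_0$. The point $\gamma(b)$ corresponds to a point $(\rho,\sigma)\in Q_U$ at which $\rho$ is a double root of $Q(\cdot,\sigma)$. The first part of Lemma 5 gives $2\varepsilon<1$, which is (1).

If $\ell\ge2$, then $2b<z_0$. The points $\gamma(0)$ and $\gamma(2b)$ correspond to points $(\rho,\sigma)$ and $(\rho',\sigma)$ of $Q_U$ with $\rho<\rho'$. Since $\Phi_y=0$ at $\gamma(0)$, the number $\sigma$ is a double root of $Q(\rho,\cdot)$. Lemmas 5 and 6 give
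$$1-2\varepsilon\ \ge\ \lambda^2\ >\ \cos^2\frac\pi{\ell+1},$$
which is (1).

The statement on invariant measures follows because their terms form a pairwise-coupled subset of $Q_U$. ∎
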